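\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\cH}{\mathcal H}
\newcommand{\Hc}{\mathcal H^{\mathfrak c}}
\newcommand{\Pc}{P_{\mathfrak c}}
\newcommand{\Ps}{P_{\mathfrak s}}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fB}{\mathfrak B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}
\newcommand{\uR}{u_R^\ast}
\newcommand{\us}{u^\ast}
\newcommand{\dc}{\delta_{\mathfrak c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Err}{\mathrm{Err}}

\title[Sharp Error Estimates for PM-Based Suboptimal Controllers]{Sharp Error Estimates for Suboptimal Controllers Built on Finite-Horizon Parameterizing Manifolds}
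\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how the error of a controller $\uR$, designed from a finite-horizon parameterizing manifold (PM) for a semilinear parabolic equation, depends on the parameterization defect. Under a second-order growth condition at the optimal controller $\us$, Chekroun and Liu proved that $\|\uR-\us\|^2\le C\eps$. Here $\eps$ collects two defects and the high-mode part of $\us$, and $C$ grows with the number $m$ of low modes.

For costs with Lipschitz gradients we replace this bound by $C\eps(\eps+r)$, where $r$ measures the high modes of the optimal costate. Given bounds on the trajectories and on the Lipschitz constant of the PM, $C$ does not depend on $m$. Examples show that the new bound is sharp for all relative sizes of $\eps$ and $r$. If the control cost is quadratic, the high modes are fully actuated and the PM is smooth, then $\|\uR-\us\|\le C\eps$. If moreover the spectral cut is high enough, the joint error in control and state is bounded above and below by multiples of the defect at $\us$ plus the norm of the high-mode part of $\us$.

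For analytic data we also prove an estimate in terms of nearby defects, with a sharp logarithmic factor, and a H\"older estimate that needs no second-order condition. For a tracking problem for a locally controlled Burgers-type equation, we compute the limit of $m$ times the excess cost of the leading-order PM controller, again without a second-order condition.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This article is concerned with the accuracy of low-dimensional controllers for optimal control problems governed by parabolic equations of the form
\begin{equation}\label{PDE}
\frac{\mathrm dy}{\mathrm dt}=Ly+F(y)+\fC u(t),\quad t\in(0,T],\qquad y(0)=y_0 .
\end{equation}
Such a controller is obtained by optimizing a system of $m$ ordinary differential equations in place of \eqref{PDE}. One then needs to know how far it is from the optimal controller, and which features of the reduced system decide this distance.

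For reductions onto linear subspaces much is known. For linear-quadratic problems reduced by proper orthogonal decomposition, Hinze and Volkwein \cite{HV08} bounded the control error by projection errors of the state and the costate. \emph{A posteriori} bounds are given in \cite{KTV13} for semilinear problems, and two-sided ones in \cite{KV25} for linear-quadratic problems. That the error in the cost is a product of a primal and a dual error is the principle of the dual weighted residual method \cite{BR01}.

Less is known when the high modes are modeled by a nonlinear function $h$ of the low ones. Ito and Kunisch \cite{IK08} analyzed the convergence of controllers based on approximate inertial manifolds. Chekroun and Liu \cite{CL15} introduced \emph{finite-horizon parameterizing manifolds} (PMs), for which $h$ is judged only by its mean-square error along trajectories. Write $d(u)$ for the root of this error along the trajectory driven by $u$, and $\Ps$ for the projector onto the high modes. Under a second-order growth condition, their main result \cite[Thm.~4.1]{CL15} compares the PM-based controller $\uR$ with the optimal one $\us$:
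\begin{equation}\label{CL}
\|\uR-\us\|^2\le C_m\,\eps,\qquad \eps:=d(\uR)+d(\us)+\|\Ps\us\|.
\end{equation}
The constant $C_m$ is exponential in a norm-equivalence constant of the low-mode space, and so is exponential in $m$ for the Burgers equation. Related estimates for Galerkin approximations are derived in \cite{CKL17}. Errors in the gradient of the cost were recently estimated for another nonlinear reduction, the dynamical low-rank approximation of matrix equations \cite{CV26}. To our knowledge, \eqref{CL} has remained the best estimate for a general PM.

The main purpose of this article is to find the optimal form of \eqref{CL}. We keep the setting of \cite[Thm.~4.1]{CL15}, with a running cost and no control constraints. We add the requirement that the cost densities have Lipschitz gradients, which quadratic costs satisfy. Theorem~\ref{T1} then gives, for any locally Lipschitz $h$,
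\begin{equation}\label{new}
\|\uR-\us\|^2\le C\,\eps\,\bigl(\eps+r(\us)\bigr).
\end{equation}
The number $r(\us)$ measures the high modes of the optimal costate. It is independent of $h$ and tends to zero as $m\to\infty$. Given bounds on the trajectories and on the Lipschitz constant of $h$, the constant $C$ is independent of $m$. By Theorem~\ref{T4}, the order of \eqref{new} is optimal in both variables.

The costate can be eliminated when the control cost is quadratic, $h$ is smooth, and the high modes are fully actuated, as they are for $\fC=\mathrm{Id}$. In that case Theorem~\ref{T2} shows that \eqref{CL} holds \emph{without the square on the left}. If the spectral cut is high enough, the joint error in the control and the reconstructed state is in fact \emph{equivalent} to $d(\us)+\|\Ps\us\|$. The defect and the high-mode part of $\us$ then determine the error up to constant factors.

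Three further results complete the picture. For analytic data, knowledge of the defect near the low-mode part of $\us$ gives a bound that is linear in $d(d+r)$ up to a sharp logarithm (Theorem~\ref{T3}). For polynomial costs, quadratic in the control, and under \emph{a priori} bounds on the states, the second-order condition can be dropped at the price of a H\"older exponent (Corollary~\ref{C2}). For a locally controlled Burgers-type equation we compute the $1/m$ term of the excess cost and, under uniqueness and second-order growth, of the squared control error (Theorem~\ref{T5}).

The proofs start from the comparison of costs used in \cite{IK08,CL15} and add a costate weighting in the spirit of \cite{BR01}. The usual comparison of two optimality systems is not available here: the reduced costate equation involves $Dh$, which need not exist and on which the defect gives no information. We therefore work only with costates of the PDE.

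The article is organized as follows. Section~\ref{S2} sets the functional framework. The abstract estimates are stated and proved in Section~\ref{S3}, and their optimality is established in Section~\ref{S4}. Section~\ref{S5} treats the Burgers-type equation, using uniform bounds derived in Appendix~\ref{SA}.

\section{The Optimal Control Problem, and Functional Framework}\label{S2}

Let $\cH$ be a real Hilbert space with norm $\|\cdot\|$. Let $L$ be self-adjoint, with an orthonormal eigenbasis $(e_n)$ and eigenvalues $\beta_1\ge\beta_2\ge\cdots\to-\infty$. We fix $\omega\ge0$ such that $A:=\omega-L\ge1$ and put $\Lambda_n:=\omega-\beta_n$. The spaces $\cH_s$, $s\in\mathbb R$, are normed by $\|v\|_s:=\|A^sv\|$. For a fixed $\alpha\in[0,1)$ we write
\begin{gather*}
U:=L^2(0,T;\cH),\qquad X:=L^2(0,T;\cH_\alpha),\qquad X':=L^2(0,T;\cH_{-\alpha}),\\
Z:=C([0,T];\cH_\alpha),\qquad W:=H^1(0,T;\cH)\cap L^2(0,T;\cH_1).
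\end{gather*}
By a \emph{polynomial} we mean a finite sum of continuous multilinear maps evaluated on the diagonal.

\medskip
\noindent{\bf Standing Hypothesis.} {\it The map $F:\cH_\alpha\to\cH$ is a polynomial, $\fC$ is a bounded linear operator on $\cH$, and $y_0\in\cH_\alpha$. For each $u\in U$, equation \eqref{PDE} has a unique mild solution $y(u)\in Z$. The functions $\cG,\cE:\cH\to\mathbb R^+$ are differentiable, $\nabla\cG$ is Lipschitz on bounded sets, and $\nabla\cE$ is Lipschitz.}
\medskip

The optimal control problem is
\begin{equation}\label{P}\tag{$\mathcal P$}
\min_{u\in U}\ j(u):=J(y(u),u),\qquad J(y,u):=\int_0^T[\cG(y(t))+\cE(u(t))]\dd t .
\end{equation}
We say that $\cE$ is \emph{quadratic} if $\cE=\frac\mu2\|\cdot\|^2$ with $\mu>0$.

Let $Sf(t):=\int_0^te^{(t-t')L}f(t')\dd t'$, with adjoint $S^\ast f(t)=\int_t^Te^{(t'-t)L}f(t')\dd t'$. Expansion in the eigenbasis gives the standard estimates
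\begin{equation}\label{L1}
\|Sf\|_{L^2(0,T;\cH_{s+1})}\le C\|f\|_{L^2(0,T;\cH_s)},\qquad
\|Sf\|_W+\sup_t\|Sf(t)\|_{1/2}\le C\|f\|_U,
\end{equation}
with $C=C(\omega,T)$. For $N\ge1$ put $\varpi(t):=e^{-(\omega+N)t}$. Since $\|A^\alpha e^{-tA}\|\le t^{-\alpha}$, Young's convolution inequality gives
\begin{equation}\label{L2}
\|\varpi Sf\|_{L^q(0,T;\cH_{s+\alpha})}\le C(\alpha)N^{\alpha-1}\|\varpi f\|_{L^q(0,T;\cH_s)},\qquad q\in\{2,\infty\}.
\end{equation}
The same estimates hold for $S^\ast$ after reversing time.

The \emph{costate} associated with $u\in U$ is the solution $p_u$ of
\begin{equation}\label{costate}
p_u=S^\ast g_u,\qquad g_u:=\nabla\cG(y(u))+DF(y(u))^\ast p_u .
\end{equation}
Thus $-\dot p_u-Lp_u=g_u$ and $p_u(T)=0$. The operator $DF(y)^\ast$ maps $\cH$ to $\cH_{-\alpha}$. By \eqref{L2} with $q=\infty$ and $s=-\alpha$, \eqref{costate} is a fixed point equation for a contraction of $C([0,T];\cH)$ in a weighted norm. Hence $(p_u,g_u)$ is well defined in $C([0,T];\cH\times\cH_{-\alpha})$, is bounded there in terms of $\|y(u)\|_Z$, and depends continuously on $y(u)\in Z$. By Fubini's theorem,
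\begin{equation}\label{dual}
\int_0^T\langle g_u,Sf\rangle\dd t=\int_0^T\langle p_u,f\rangle\dd t,\qquad f\in U.
\end{equation}

\section{Error Estimates for PM-Based Suboptimal Controllers}\label{S3}

\subsection{Abstract results}

Let $\Pc$ be the orthogonal projector onto $\Hc:=\mathrm{span}\{e_1,\dots,e_m\}$, let $\Ps:=\mathrm{Id}-\Pc$, and let $h:\Hc\to\Ps\cH_\alpha$ be locally Lipschitz. For $v\in U$, the reduced system of \cite{CL15} is
\begin{equation}\label{red}
\frac{\mathrm dz}{\mathrm dt}=Lz+\Pc F(z+h(z))+\Pc\fC v(t),\qquad z(0)=\Pc y_0 .
\end{equation}
We denote its solution by $z(v)$ and the lifted trajectory by $l(v):=z(v)+h(z(v))$. The reduced problem is
\begin{equation}\label{Psub}\tag{$\mathcal P_{\rm sub}$}
\min_{v\in L^2(0,T;\Hc)}\ j_R(v):=J(l(v),v),
\end{equation}
where $j_R(v):=+\infty$ if $z(v)$ does not exist on $[0,T]$.

The estimates involve the quantities
\begin{equation}\label{defs}
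\begin{gathered}
D(v):=\Ps y(v)-h(\Pc y(v)),\qquad d(v):=\|D(v)\|_X,\\
r(v):=\|\Ps g_v\|_{X'}=\|(\partial_t+L)\Ps p_v\|_{X'},\qquad [v]:=\|S\fC v\|_X .
\end{gathered}
\end{equation}
In terms of the normalized defect $Q$ of \cite[Def.~3.1]{CL15}, one has $d(v)=\sqrt{Q(T,y_0;v)}\,\|\Ps y(v)\|_X$. The graph of $h$ is a PM when $Q<1$ on an open set of initial data and controls. Our estimates do not need this inequality. From \eqref{L1} we obtain
\begin{equation}\label{weak}
\|\Ps p_v\|_U\le Cr(v),\qquad [v]\le C\|v\|_U,\qquad [\Ps v]\le C\theta_m\|\Ps v\|_U,
\end{equation}
where $\theta_m:=\|A^{\alpha-1}\fC\Ps\|$. Since $A^{\alpha-1}$ is compact, $\theta_m\to0$ as $m\to\infty$. Also $r(v)\to0$ for each fixed $v$.

\begin{table}[ht]
\caption{Main symbols of Section~\ref{S3}}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
symbol & meaning\\
\midrule
$\us,\ y^\ast,\ p^\ast$ & a solution of \eqref{P}, its state and its costate\\
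$\uR$ & a solution of \eqref{Psub}\\
$\Err$ & $\|\uR-\us\|_U+\|l(\uR)-y^\ast\|_X$\\
$\eps$ & $d(\uR)+d(\us)+\|\Ps\us\|_U$\\
$\eps_0$ & $d(\uR)+d(\us)+[\Ps\us]$\\
\bottomrule
\end{tabular}
\end{table}

We use the notation of Table~\ref{tab}. As in \cite{CL15}, we assume that $\us$ and $\uR$ exist and that $z(\Pc\us)$ exists on $[0,T]$.

\medskip
\noindent{\bf Constants.} Let $R$ bound the $Z$-norms of $y^\ast$ and of $y(v),l(v)$ for $v\in\{\uR,\Pc\us\}$. Let $\fB$ be the closed ball of radius $R+1$ about $0$ in $\cH_\alpha$. Let $K_0$ be a Lipschitz constant of $h$ on $\fB\cap\Hc$, for the norm $\|\cdot\|_\alpha$ on both sides. Unless stated otherwise, $C$ depends only on $T$, $\alpha$, $\omega$, $\|\fC\|$, $R$, $K_0$, the Lipschitz constant of $\nabla\cE$, and the bounds and Lipschitz constants of $DF$ and $\nabla\cG$ on $\fB$. It also depends on $\sigma$ when we assume the second-order growth condition of \cite{CL15}:
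\begin{equation}\label{SO}
j(v)-j(\us)\ge\sigma\|v-\us\|_U^2\quad\text{for all $v$ in a neighborhood $\cU$ of $\us$},\qquad\sigma>0 .
\end{equation}
There is no other dependence on $m$ or $h$.

\begin{thm}\label{T1}
Under the above assumptions the following hold.
\begin{itemize}
\item[(i)] Without any second-order condition,
\begin{equation}\label{gap}
0\le j(\uR)-j(\us)\le C\eps\bigl(\eps+r(\us)+r(\uR)\bigr).
\end{equation}
\item[(ii)] If \eqref{SO} holds and $\uR\in\cU$, then
\begin{equation}\label{main}
\boxed{\Err^2\le C\,\eps\,\bigl(\eps+r(\us)\bigr).}
\end{equation}
\item[(iii)] Assume that \eqref{SO} holds, that $\cE$ is quadratic, and that $\tilde u:=\uR+\Ps\us$ satisfies $\tilde u\in\cU$ and $\|y(\tilde u)\|_Z\le R$. Then
\begin{equation}\label{super}
0\le\|\uR-\us\|_U^2-\|\Ps\us\|_U^2\le C\eps_0\bigl(\eps_0+r(\us)\bigr).
\end{equation}
\end{itemize}
\end{thm}

No $\Hc$-valued controller is closer to $\us$ than $\|\Ps\us\|_U$. By \eqref{weak}, this quantity enters the right-hand side of \eqref{super} only with the small factor $\theta_m$.

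The next theorem requires more regularity of $h$, namely
\begin{equation}\label{HW}
\|h(\zeta)-h(\zeta')\|_W\le K_1\|\zeta-\zeta'\|_W
\end{equation}
for the two pairs $(\zeta,\zeta')=(z(\uR),z(\Pc\us))$ and $(\Pc y(\uR),\Pc y^\ast)$. These curves lie in $H^1(0,T;\Hc)$. By the chain rule, \eqref{HW} therefore holds whenever $h\in C^2(\Hc;\cH_1)$, and in particular for all the PMs computed for the Burgers-type equation in \cite{CL15}. In Section~\ref{S5}, $K_1$ will be independent of $m$.

\begin{thm}\label{T2}
Assume \eqref{SO}, $\uR\in\cU$ and \eqref{HW}. Then, with $C$ depending also on $K_1$,
\begin{equation}\label{lin0}
\Err\le C\bigl(\eps+\|\Ps p^\ast\|_U\bigr).
\end{equation}
Assume furthermore that $\cE$ is quadratic and that the high modes are fully actuated, in the sense that
\begin{equation}\label{act}
\|\Ps\phi\|\le\kappa\|\Ps\fC^\ast\phi\|,\qquad\phi\in\cH,
\end{equation}
for some $\kappa>0$. Then there are $C$ and $\Lambda_\ast$, depending only on $K_1$, $\kappa$ and the quantities listed above, such that
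\begin{equation}\label{lin}
\boxed{\Err\le C\eps,}
\end{equation}
and such that, if $\Lambda_{m+1}\ge\Lambda_\ast$,
\begin{equation}\label{two}
\boxed{\frac{d(\us)+\|\Ps\us\|_U}{1+K_0}\le\Err\le C\bigl(d(\us)+\|\Ps\us\|_U\bigr).}
\end{equation}
\end{thm}

Condition \eqref{act} holds with $\kappa=1$ for $\fC=\mathrm{Id}$. We show in Section~\ref{S4} that \eqref{lin} fails without it. For an arbitrary $\fC$, the square root can instead be removed, up to a logarithm, by using the defects at nearby controls. For $\varrho>0$ let
\[
\eta:=\sup\bigl\{d(v)(d(v)+r(v)):\ v=\uR,\ \text{ or }\ v\in L^2(0,T;\Hc)\text{ and }\|v-\Pc\us\|_U\le\varrho\bigr\}.
\]

\begin{thm}\label{T3}
Assume \eqref{SO} and $\uR\in\cU$, and let $\cG$ be a polynomial. Assume that $h$ extends holomorphically, with $\|h\|_\alpha\le M$, to the set of points of the complexification of $\Hc$ at $\|\cdot\|_\alpha$-distance less than $1$ from the curve $z(\Pc\us)$. Then there are $\varrho_0,C>0$, depending only on the problem \eqref{P} and on $\sigma,R,K_0,M$, such that for $0<\varrho\le\varrho_0$,
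\begin{equation}\label{log}
\|\uR-\us\|_U\le C\Bigl(\|\Ps\us\|_U+\frac\eta\varrho\log\Bigl(2+\frac1\eta\Bigr)\Bigr).
\end{equation}
The last term is read as $0$ if $\eta=0$.
\end{thm}

The term $\|\Ps\us\|_U$ can be removed from Theorem~\ref{T1} by a suitable choice of the control space. The idea is that of variational discretization \cite{Hin05}, used for linear-quadratic model reduction in \cite{KV25}.

\begin{cor}\label{C1}
Assume that $\cE(u)$ is a nondecreasing function of $\|u\|$. Let $\mathcal K\supset\fC^\ast\Hc$ be a closed subspace of $\cH$, and let $\uR$ minimize $j_R$ over $L^2(0,T;\mathcal K)$. Replace $\Pc\us$ by $\us$ in the existence assumption on $z$ and in the definition of $R$. Then parts {\rm(i)} and {\rm(ii)} of Theorem~\ref{T1} hold with $d(\uR)+d(\us)$ in place of $\eps$.
\end{cor}

The choice $\mathcal K=\fC^\ast\Hc$ has dimension at most $m$ and is available for every $\fC$. If $\Pc\fC\Ps=0$ one may take $\mathcal K=\Hc$, which sharpens \cite[Cor.~4.2]{CL15}. The second corollary dispenses with both \eqref{SO} and the assumption $\uR\in\cU$.

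\begin{cor}\label{C2}
Let $\cG$ be a polynomial and $\cE$ quadratic, and assume that $u\mapsto y(u)$ maps bounded subsets of $U$ to bounded subsets of $Z$. Then the set $\cO$ of solutions of \eqref{P} is nonempty and compact, and every minimizing sequence has a subsequence converging in $U$ to a point of $\cO$. There are $q\ge2$ and $c>0$, depending only on \eqref{P}, such that for any choice of $\us\in\cO$,
\[
c\,\min\{1,\mathrm{dist}_U(\uR,\cO)\}^q\le C\eps\bigl(\eps+r(\us)+r(\uR)\bigr).
\]
\end{cor}

\subsection{Proofs of Theorems \ref{T1}--\ref{T3} and Corollaries \ref{C1} and \ref{C2}}

We need three preparatory lemmas. In the first and the third, $R$ is arbitrary, and each assertion is made for controls $u,v\in U$ such that the trajectories $y(\cdot)$ and $l(\cdot)$ involved in it take their values in $\fB$. The first lemma uses parabolic smoothing where \cite[Lemma~4.1]{CL15} uses the equivalence of norms on $\Hc$. This is what removes the dependence on $m$.

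\begin{lem}\label{Lstab}
We have
\begin{gather}
\|y(u)-y(v)\|_X\le C[u-v],\quad \|l(u)-l(v)\|_X\le C[u-v],\quad\|y(v)-l(v)\|_X\le Cd(v),\label{stabX}\\
\|y(u)-y(v)\|_W\le C\|u-v\|_U,\qquad\|\Pc(l(u)-l(v))\|_W\le C\|u-v\|_U.\label{stabW}
\end{gather}
\end{lem}

\begin{proof}
Let $w=x-x'$ be one of the three differences in \eqref{stabX}, and let $f:=F(x)-F(x')$. Then $\|f(t)\|\le C\|w(t)\|_\alpha$. In the three cases we have, respectively,
\begin{align*}
w&=Sf+S\fC(u-v);\\
\Pc w&=\Pc\bigl(Sf+S\fC(u-v)\bigr),&\Ps w&=h(\Pc x)-h(\Pc x');\\
\Pc w&=\Pc Sf,&\Ps w&=h(\Pc x)-h(\Pc x')+D(v).
\end{align*}
Since $\Pc$ has norm one on $\cH_\alpha$, it follows that
\[
\|w(t)\|_\alpha\le(1+K_0)\bigl(\|Sf(t)\|_\alpha+\|b(t)\|_\alpha\bigr),
\]
with $b=S\fC(u-v)$ in the first two cases and $b=D(v)$ in the third. By \eqref{L2},
\[
\|\varpi w\|_X\le CN^{\alpha-1}\|\varpi w\|_X+(1+K_0)\|b\|_X .
\]
Choosing $N$ with $CN^{\alpha-1}\le1/2$ gives \eqref{stabX}. In the first two cases we then have $\|f\|_U\le C\|u-v\|_U$, and \eqref{stabW} follows from \eqref{L1}.
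\end{proof}

\begin{lem}\label{Lhol}
Let $\|y(u)\|_Z\le R$. There are $\varrho_1,C>0$, depending only on \eqref{P} and $R$, such that $w\mapsto y(u+w)$ extends holomorphically to the complex ball $\|w\|_U<\varrho_1$, with
\[
\|y(u+w)-y(u)\|_Z\le C\|w\|_U .
\]
If $h$ is as in Theorem~\ref{T3}, the same holds for $w\mapsto l(\Pc\us+w)$, with constants depending also on $M$.
\end{lem}

\begin{proof}
For every $v\in U$ we have $S\fC v=y(v)-e^{tL}y_0-SF(y(v))\in Z$. By the closed graph theorem, $S\fC:U\to Z$ is bounded. In the complexification of $Z$ consider the map
\[
x\mapsto S\bigl(F(y(u)+x)-F(y(u))\bigr)+S\fC w
\]
on the ball $\|\varpi x\|_Z\le\varpi(T)/4$, on which $\|x\|_Z\le1/4$. By \eqref{L2}, it is a $\frac12$-contraction for the norm $\|\varpi\,\cdot\|_Z$ if $N$ is large. It maps the ball to itself if $\|S\fC w\|_Z\le\varpi(T)/8$. The Picard iterates starting from $0$ are holomorphic in $w$ and converge uniformly. The fixed point is therefore holomorphic, and it satisfies $\|\varpi x\|_Z\le2\|S\fC w\|_Z$. For real $w$ it equals $y(u+w)-y(u)$.

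For the reduced system, Cauchy's estimate gives $\|Dh\|\le2M$ within distance $1/2$ of $z(\Pc\us)$. The same argument then applies in $\Hc$, with $\Pc F(\xi+h(\xi))$ and $\Pc\fC$ in place of $F(\xi)$ and $\fC$.
\end{proof}

We now expand the modeling error $\Phi(v):=j_R(v)-j(v)$ by means of the costate at an arbitrary control $u$. For a continuous curve $x$ in $\fB$, set
\begin{align*}
\Psi_u(x)&:=\int_0^T\bigl[\cG(x)-\cG(y(u))+\langle p_u,F(x)-F(y(u))\rangle-\langle g_u,x-y(u)\rangle\bigr]\dd t,\\
\Theta_u(v)&:=\int_0^T\bigl[\cE(v)-\cE(u)+\langle\fC^\ast p_u,v-u\rangle\bigr]\dd t,\\
\cN_u(v)&:=\int_0^T\bigl[\langle\Ps g_u,l(v)-y(v)\rangle-\langle\Ps p_u,F(l(v))-F(y(v))\rangle\bigr]\dd t .
\end{align*}

\begin{lem}\label{Lexp}
We have $\Psi_u(y(u))=0$ and
\begin{gather}
|\Psi_u(x)-\Psi_u(x')|\le C\|x-x'\|_X\bigl(\|x-y(u)\|_X+\|x'-y(u)\|_X\bigr),\label{Psi}\\
j(v)-j(u)=\Theta_u(v)+\Psi_u(y(v)),\qquad|\Psi_u(y(v))|\le C[v-u]^2,\label{expA}\\
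|\Phi(v)-\cN_u(v)|\le Cd(v)\bigl(d(v)+[v-u]\bigr),\qquad|\cN_u(v)|\le Cr(u)d(v).\label{expB}
\end{gather}
In particular, taking $u=v$,
\begin{equation}\label{Phi}
|\Phi(v)|\le Cd(v)\bigl(d(v)+r(v)\bigr).
\end{equation}
\end{lem}

\begin{proof}
For each $t$, the derivative of the integrand of $\Psi_u$ with respect to $x$ is $\nabla\cG(x)+DF(x)^\ast p_u(t)-g_u(t)$. It vanishes at $x=y(u)(t)$ and is Lipschitz from $\fB$ to $\cH_{-\alpha}$, uniformly in $t$. The mean value and Cauchy--Schwarz inequalities give \eqref{Psi}.

Since $y(v)-y(u)=S\bigl(F(y(v))-F(y(u))+\fC(v-u)\bigr)$, identity \eqref{dual} gives
\[
\Psi_u(y(v))=\int_0^T\bigl[\cG(y(v))-\cG(y(u))-\langle p_u,\fC(v-u)\rangle\bigr]\dd t .
\]
This is the identity in \eqref{expA}. The bound there follows from \eqref{Psi} and \eqref{stabX}.

Next let $w:=l(v)-y(v)$ and $f:=F(l(v))-F(y(v))$. By definition,
\[
\Phi(v)=\Psi_u(l(v))-\Psi_u(y(v))+\int_0^T\bigl[\langle g_u,w\rangle-\langle p_u,f\rangle\bigr]\dd t .
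\]
Since $\Pc w=S\Pc f$, the low-mode part of the integral vanishes by \eqref{dual}. The high-mode part is $\cN_u(v)$. The first bound in \eqref{expB} now follows from \eqref{Psi} and \eqref{stabX}. The second follows from \eqref{weak} and $\|w\|_X+\|f\|_U\le Cd(v)$.
\end{proof}

In the following proofs we write
\[
\bar u:=\Pc\us,\qquad\delta:=\|\uR-\us\|_U,\qquad\dc:=\|\uR-\bar u\|_U,\qquad\tau:=\|\us-\bar u\|_U,
\]
so that $\delta^2=\dc^2+\tau^2$. We put $\Delta:=j(\uR)-j(\us)$, and a subscript $\ast$ stands for $u=\us$.

\medskip
\noindent{\bf Proof of Theorem~\ref{T1}.} We first reduce $\Delta$ to the variation of $\Phi$ between $\bar u$ and $\uR$. We then estimate this variation by Lemma~\ref{Lexp}. For (iii), the growth condition is applied at $\tilde u$ rather than at $\uR$.

\smallskip
{\bf Step 1.} By Lemma~\ref{Lhol}, \eqref{expA} applies to $u=\us$ and $v=\us+sw$, for any $w\in U$ and small $s$. The term $\Psi_\ast$ is then $O(s^2)$, so optimality gives
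\begin{equation}\label{FO}
\nabla\cE(\us)+\fC^\ast p^\ast=0 .
\end{equation}
Hence $|\Theta_\ast(v)|\le C\|v-\us\|_U^2$, and $\Theta_\ast(v)=\frac\mu2\|v-\us\|_U^2$ if $\cE$ is quadratic.

The inequality $j_R(\uR)\le j_R(\bar u)$ reads
\begin{equation}\label{comp0}
j(\uR)\le j(\bar u)+\Phi(\bar u)-\Phi(\uR).
\end{equation}
Together with \eqref{expA}, it gives
\begin{equation}\label{comp}
\Delta\le\Theta_\ast(\bar u)+C[\us-\bar u]^2+\Phi(\bar u)-\Phi(\uR).
\end{equation}

\smallskip
{\bf Step 2.} By \eqref{stabX},
\[
d(\bar u)\le d(\us)+(1+K_0)\|y(\bar u)-y^\ast\|_X\le C\eps_0 .
\]
Thus \eqref{expB} with $u=\us$ gives $|\Phi(\bar u)|\le C\eps_0(\eps_0+r(\us))$. We bound $\Phi(\uR)$ by \eqref{Phi}. Since $\eps_0\le C\eps$ and $\Theta_\ast(\bar u)\le C\tau^2$, part (i) follows from \eqref{comp}.

For (ii) we apply \eqref{expB} with $u=\us$ to both $\bar u$ and $\uR$. As $[\uR-\us]\le C\dc+\eps_0$, we get
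\begin{equation}\label{master}
\Delta\le\Theta_\ast(\bar u)+C\eps_0(\eps_0+\dc)+\cN_\ast(\bar u)-\cN_\ast(\uR),
\end{equation}
and therefore
\begin{equation}\label{master2}
\Delta\le\Theta_\ast(\bar u)+C\eps_0\bigl(\eps_0+\dc+r(\us)\bigr).
\end{equation}
By \eqref{SO}, $\sigma\delta^2\le C\eps(\eps+\delta+r(\us))$. Young's inequality gives $\delta^2\le C\eps(\eps+r(\us))$. Finally, \eqref{stabX} gives
\begin{equation}\label{Errd}
\Err\le C\bigl(\delta+d(\uR)\bigr),
\end{equation}
which proves (ii).

\smallskip
{\bf Step 3.} Let $\cE$ be quadratic. Since $\tilde u-\us=\uR-\bar u$, \eqref{expA} gives
\[
j(\tilde u)-j(\us)=\tfrac\mu2\dc^2+\Psi_\ast(y(\tilde u)),\qquad
\Delta=\tfrac\mu2\dc^2+\Theta_\ast(\bar u)+\Psi_\ast(y(\uR)).
\]
Since $\tilde u-\uR=\Ps\us$, the two values of $\Psi_\ast$ differ by at most $C\eps_0(\eps_0+\dc)$, by \eqref{Psi} and \eqref{stabX}. Using \eqref{SO} at $\tilde u$ and then \eqref{master2}, we find
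\[
\sigma\dc^2\le\Delta-\Theta_\ast(\bar u)+C\eps_0(\eps_0+\dc)\le C\eps_0\bigl(\eps_0+\dc+r(\us)\bigr).
\]
Young's inequality and $\dc^2=\delta^2-\tau^2$ give (iii). \qed

\begin{rem}
Suppose only, as in \cite{CL15}, that $\cG$ is Lipschitz on bounded sets and that $\cE$ is continuous and nondecreasing in the norm. Lemma~\ref{Lstab} still gives $j(\bar u)-j(\us)\le C[\Ps\us]$ and $|\Phi(v)|\le Cd(v)$. Then \eqref{comp0} yields $\Delta\le C\eps_0$. So the explicit dependence on $m$ can be removed from the constant in \eqref{CL} without any smoothness of the cost.
\end{rem}

\noindent{\bf Proof of Theorem~\ref{T2}.} We estimate the last two terms of \eqref{master} jointly. Let
\begin{align*}
k&:=h(z(\bar u))-h(z(\uR))-\Ps\bigl(y(\bar u)-y(\uR)\bigr),\\
f&:=F(l(\bar u))-F(l(\uR))-F(y(\bar u))+F(y(\uR)).
\end{align*}
Lemma~\ref{Lstab} and \eqref{HW} give $\|k\|_W+\|f\|_U\le C\dc$. Moreover $k=\Ps k$ and $k(0)=0$, so $k=S(\dot k-Lk)$. By \eqref{dual},
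\[
\cN_\ast(\bar u)-\cN_\ast(\uR)=\int_0^T\langle\Ps p^\ast,\dot k-Lk-f\rangle\dd t\le C\|\Ps p^\ast\|_U\,\dc .
\]
Now \eqref{SO} and \eqref{master} give $\sigma\delta^2\le C\eps^2+C\delta(\eps+\|\Ps p^\ast\|_U)$. With \eqref{Errd}, this proves \eqref{lin0}.

If $\cE$ is quadratic, \eqref{FO} and \eqref{act} give $\|\Ps p^\ast\|_U\le\kappa\mu\tau$, and \eqref{lin} follows.

The function $D(\uR)-D(\us)$ has only high modes, and its $W$-norm is at most $C\delta$ by \eqref{stabW} and \eqref{HW}. Hence
\[
d(\uR)\le d(\us)+C\Lambda_{m+1}^{\alpha-1}\,\Err .
\]
We insert this in \eqref{lin}. For $\Lambda_{m+1}$ large the last term is absorbed by the left-hand side, which gives the upper bound in \eqref{two}. The lower bound follows from $\tau\le\delta$ and from the identity
\[
D(\us)=\Ps\bigl(y^\ast-l(\uR)\bigr)+h(z(\uR))-h(\Pc y^\ast),
\]
which gives $d(\us)\le(1+K_0)\|l(\uR)-y^\ast\|_X$. \qed

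\medskip
\noindent{\bf Proof of Theorem~\ref{T3}.} Following a standard principle of perturbation analysis \cite[Sect.~4.4]{BS00}, we bound a Lipschitz modulus of $\Phi$. By \eqref{SO} and \eqref{comp}, $\sigma\delta^2\le C\tau^2+|\Phi(\bar u)-\Phi(\uR)|$. It therefore suffices to prove
\begin{equation}\label{modulus}
|\Phi(\bar u)-\Phi(\uR)|\le C\,\dc\,\frac\eta\varrho\log\Bigl(2+\frac1\eta\Bigr).
\end{equation}
By Lemma~\ref{Lhol} we can choose $\varrho_0$ so that $y(\bar u+w)$ and $l(\bar u+w)$ are holomorphic, with $Z$-norms at most $R+1$, for complex $w$ with $\|w\|_U<\varrho_0$.

If $\dc>\varrho/2$, then \eqref{modulus} follows directly from \eqref{Phi}. If $0<\dc\le\varrho/2$, let $w:=(\uR-\bar u)/\dc$ and
\[
\varphi(\zeta):=\int_0^T\bigl[\cG(l(\bar u+\zeta w))-\cG(y(\bar u+\zeta w))\bigr]\dd t,\qquad|\zeta|<\varrho .
\]
This function is holomorphic and bounded by $C$. For real $\zeta$ it equals $\Phi(\bar u+\zeta w)$, and so it is bounded by $C\eta$ there, by \eqref{Phi}.

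We conclude with a classical argument from approximation theory. Fix $s\in[0,\varrho/2]$, let $\psi(\zeta):=\varphi(s+\varrho\zeta/2)$ on the unit disc, and let $\psi_n$ be its Taylor polynomial of degree $n\ge1$. Cauchy's estimates give $|\psi-\psi_n|\le C2^{-n}$ on $[-\frac12,\frac12]$. Bernstein's inequality on this interval then gives
\[
\tfrac\varrho2|\varphi'(s)|=|\psi_n'(0)|\le2n\max_{[-1/2,1/2]}|\psi_n|\le Cn(\eta+2^{-n}).
\]
Take $n=\lceil\log_2(2+1/\eta)\rceil$, or let $n\to\infty$ if $\eta=0$. Integrating over $s\in[0,\dc]$ gives \eqref{modulus}. \qed

\medskip
\noindent{\bf Proof of Corollary~\ref{C1}.} Let $\Pi$ be the orthogonal projector onto $\mathcal K$. Since $\mathcal K\supset\fC^\ast\Hc$, we have $\Pc\fC\Pi=\Pc\fC$, and so $l(\Pi\us)=l(\us)$. Hence $j_R(\uR)\le j_R(\Pi\us)\le j_R(\us)$. Steps 1 and 2 of the proof of Theorem~\ref{T1} can thus be carried out with $\bar u:=\us$. Then $\tau=[\us-\bar u]=0$ and $\dc=\delta$, and both $\eps$ and $\eps_0$ are replaced by $d(\uR)+d(\us)$. \qed

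\medskip
\noindent{\bf Proof of Corollary~\ref{C2}.} The embedding $W\subset X$ is compact by the Aubin--Lions lemma. So if $v_n\rightharpoonup v$ in $U$, then $[v_n-v]\to0$, and $\int_0^T\cG(y(v_n))\dd t\to\int_0^T\cG(y(v))\dd t$ by \eqref{stabX}. A minimizing sequence is bounded. Along a weakly convergent subsequence, the limit is therefore optimal and the norms converge, so the convergence is strong. This proves the assertions about $\cO$.

By Lemma~\ref{Lhol}, $j$ is real analytic on $U$. Let $\us\in\cO$. By \eqref{expA} and \eqref{FO}, $j''(\us)=\mu\,\mathrm{Id}+B$ with $B$ symmetric and $|\langle Bw,w\rangle_U|\le C[w]^2$. Polarization gives $|\langle Bw,w'\rangle_U|\le C[w][w']$. Hence $\|Bw\|_U\le C[w]$, and $B$ is compact.

We use the \L ojasiewicz--Simon inequality \cite{Sim83} in the form of \cite[Thm.~1]{FM20}: if an analytic function $j$ on a Hilbert space has a critical point $\us$ at which $j''$ is Fredholm of index zero, then there are $c_0>0$ and $\vartheta\in[\frac12,1)$ such that $\|\nabla j(v)\|\ge c_0|j(v)-j(\us)|^\vartheta$ in a ball about $\us$.

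The passage to a growth condition is \L ojasiewicz's gradient flow argument. Along $\dot v=-\nabla j(v)$, as long as $v$ is in this ball and is not optimal,
\[
-\frac{\mathrm d}{\mathrm ds}\bigl(j(v)-j(\us)\bigr)^{1-\vartheta}\ge c_0(1-\vartheta)\|\dot v\|_U .
\]
If $v_0$ is close enough to $\us$, the orbit of $v_0$ thus stays in a smaller ball and has length at most $C(j(v_0)-j(\us))^{1-\vartheta}$. It converges to a critical point, which is optimal by the gradient inequality. Hence $\mathrm{dist}_U(v_0,\cO)\le C(j(v_0)-\min j)^{1-\vartheta}$ near $\us$.

Cover $\cO$ by finitely many such open neighborhoods, and let $q$ be the largest of the numbers $1/(1-\vartheta)$. Outside their union, $j-\min j$ has a positive lower bound, by the compactness of minimizing sequences. Thus $j(v)-\min j\ge c\min\{1,\mathrm{dist}_U(v,\cO)\}^q$ for all $v\in U$, and \eqref{gap} concludes the proof. \qed

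\section{Optimality of the Error Estimates}\label{S4}

We show in this section that \eqref{main} and \eqref{log} are attained up to constant factors. In the range where the costate term dominates, the first bound is attained by the leading-order PM of \cite[Sect.~3.2]{CL15},
\begin{equation}\label{h1}
h^{(1)}(\xi)=\int_{-\infty}^0e^{-tL}\Ps F(e^{tL}\xi)\dd t .
\end{equation}

\begin{thm}\label{T4}
There are absolute constants $c,C>0$ for which the following hold. In both parts $F$ is bilinear, the costs are quadratic, $m=2$, $\Ps\us=0$, and \eqref{SO} holds with $\sigma=\frac12$ and $\cU=U$. All the quantities on which the constant in Theorem~\ref{T1} depends are bounded by $C$.
\begin{itemize}
\item[(i)] For all $s,\rho\in(0,1]$ there are a problem \eqref{P} and a quadratic PM function $h$, satisfying \eqref{HW} with $K_1\le C$, such that
\[
\eps\le Cs,\qquad r(\us)\le C\rho,\qquad\|\uR-\us\|_U^2\ge c\,s(s+\rho).
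\]
If $s\le\rho$, one can take $h=h^{(1)}$.
\item[(ii)] There is a fixed problem \eqref{P} and, for each $s\in(0,\frac12]$, a PM function satisfying the assumptions of Theorem~\ref{T3} with $M=5$, such that $\eta\le2s$ for every $\varrho$, while $\|\uR-\us\|_U\ge c\,s\log(1/s)$.
\end{itemize}
\end{thm}

Take $\rho=1$ and $s\to0$ in (i). This shows that the exponent in \eqref{CL} is the best possible among general bounds in terms of $\eps$ alone, and that \eqref{lin} fails if \eqref{act} is omitted.

\begin{proof}
Let $\cH=\ell^2$, $T=1$, $\alpha=0$, $\beta_1=\beta_2=0$, and $\beta_n=-(n-2)^2$ for $n\ge3$. For $a,\rho\in[0,1]$ set
\begin{gather*}
F(y)=(y_1^2+ay_1y_2)e_3,\qquad\fC u=u_2e_2,\qquad y_0=e_1+e_3,\\
\cG(y)=\tfrac12\|y-e_1-(1-\rho)e_3\|^2,\qquad\cE(u)=\tfrac12\|u\|^2 .
\end{gather*}
On $L^2(0,1)$, with norm $|\cdot|$, define $\mathsf Vf(t):=\int_0^tf(t')\dd t'$ and $\mathsf Kf(t):=\int_0^te^{t'-t}f(t')\dd t'$. Then
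\[
y(u)=e_1+(\mathsf Vu_2)e_2+(1+a\mathsf{KV}u_2)e_3,\qquad
2j(u)=\|u\|_U^2+|\mathsf Vu_2|^2+|\rho+a\mathsf{KV}u_2|^2 .
\]
So \eqref{SO} holds as stated, and $\us=\us_2e_2$. Since $F$ depends only on the low modes, $DF(y)^\ast$ takes values in $\Hc$. Therefore
\begin{equation}\label{rex}
r(u)=|\rho+a\mathsf{KV}u_2| .
\end{equation}

(i) Here $h^{(1)}(\xi)=(\xi_1^2+a\xi_1\xi_2)e_3$. We take $h(\xi):=h^{(1)}(\xi)+b\xi_1^2e_3$ with $b\in[0,1]$. Then
\[
2j_R(u)=\|u\|_U^2+|\mathsf Vu_2|^2+|\rho+b+a\mathsf Vu_2|^2,\qquad D(u)=\bigl(a(\mathsf K-\mathrm{Id})\mathsf Vu_2-b\bigr)e_3 .
\]
Let $\mathsf T:=(\mathrm{Id}+\mathsf V^\ast\mathsf V)^{-1}\mathsf V^\ast$. The normal equations of the two quadratic problems give
\[
\us_2=-a\rho\,\mathsf{TK}^\ast1+O(a^3\rho),\qquad u^\ast_{R,2}=-a(\rho+b)\mathsf T1+O(a^3(\rho+b)),
\]
and all other components vanish. Since $\mathsf K^\ast1=1-e^{t-1}$,
\[
\us_2-u^\ast_{R,2}=a\bigl(\rho\,\mathsf Te^{t-1}+b\,\mathsf T1\bigr)+O(a^3(\rho+b)).
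\]
The operator $\mathsf T$ is injective, so $\mathsf Te^{t-1}$ and $\mathsf T1$ are linearly independent. Hence there is an absolute constant $a_0\in(0,1)$ such that, for $a\le a_0$,
\[
\|\uR-\us\|_U\ge ca(\rho+b),\qquad\eps\le C(b+a^2\rho),\qquad r(\us)\le C\rho .
\]
The three claimed inequalities follow on choosing $a=a_0\sqrt{s/(s+\rho)}$ and $b=a_0s$. If $s\le\rho$ they also follow with $b=0$.

The controls, the $W$-norms of the trajectories and the coefficients of $h$ are uniformly bounded, and hence so are $R$, $K_0$ and $K_1$. If $a_0$ is small, then $d(u)<\frac12<\|\Ps y(u)\|_X$ at both controllers. By continuity, $h$ is a PM function on an open set containing them.

(ii) Take $a=0$ and $\rho=1$. Then $\us=0$, $z(0)\equiv e_1$, and $r\equiv1$ by \eqref{rex}. Let $n:=\log(1/s)$ and
\[
h(\xi):=\bigl(\xi_1^2+s\sin(n\xi_2)\bigr)e_3 .
\]
On the complex unit ball about $e_1$ we have $\|h\|\le4+se^n=5$. For every $v$ we have $d(v)\le s<1=\|\Ps y(v)\|_X$. So $h$ is a PM function and $\eta\le2s$. The reduced cost is given by
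\[
2j_R(u)=\|u\|_U^2+|\mathsf Vu_2|^2+|1+s\sin(n\mathsf Vu_2)|^2 .
\]
It has a minimizer because $\mathsf V$ is compact, and comparison with $u=0$ gives $\|\uR\|_U\le1$. The numbers $sn$ and $sn^2$ are bounded. Hence $R$, $K_0$ and the Lipschitz constant of $\nabla j_R$ are bounded independently of $s$. Since $\nabla j_R(\uR)=0$ and $\nabla j_R(0)=sn(\mathsf V^\ast1)e_2$, every minimizer satisfies $\|\uR\|_U\ge csn$.
\end{proof}

\section{Asymptotic Performance of the Leading-Order PM: Application to a Burgers-type Equation}\label{S5}

We now apply the above results to the tracking problem of \cite[Sect.~7]{CL15}, with the interval rescaled to $(0,\pi)$:
\begin{equation}\label{Burgers}
y_t=\nu y_{xx}+\lambda y-\gamma yy_x+\chi_\Omega u,\qquad y(0,t)=y(\pi,t)=0,\qquad y(\cdot,0)=y_0\in H^1_0(0,\pi).
\end{equation}
Here $\nu,\lambda,\gamma>0$ and $\Omega=(x_1,x_2)\subset(0,\pi)$. The costs are $\cG(y)=\frac12\|y-Y\|^2$ with $Y\in L^2(0,\pi)$, and $\cE(u)=\frac\mu2\|u\|^2$. We take
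\[
\cH=L^2(0,\pi),\qquad\alpha=\tfrac12,\qquad e_n=\sqrt{2/\pi}\,\sin nx,\qquad\beta_n=\lambda-\nu n^2,\qquad\Lambda_n=1+\nu n^2 .
\]
Since $\beta_i+\beta_k-\beta_{i+k}=\lambda+2\nu ik$, the function \eqref{h1} with $m$ low modes is
\begin{equation}\label{hm}
h_m(\xi)=-\frac{\gamma}{2\sqrt{2\pi}}\sum_{\substack{1\le i,k\le m\\ i+k>m}}\frac{(i+k)\,\xi_i\xi_k}{\lambda+2\nu ik}\,e_{i+k};
\end{equation}
see \cite[Sect.~7.1]{CL15}. The asymptotics are governed by the values of the costate at the ends of the control region, through
\[
\Gamma(u):=\frac1{\pi\mu^2}\int_0^T\bigl(p_u(x_1,t)^2+p_u(x_2,t)^2\bigr)\dd t .
\]

\begin{thm}\label{T5}
For all large $m$, problem \eqref{Psub} with $h=h_m$ has a solution. Let $u_m$ be any such solution, and let $\cO$ be the set of solutions of \eqref{P}.
\begin{itemize}
\item[(i)] If $0<x_1<x_2<\pi$, then
\[
\boxed{\lim_{m\to\infty}m\bigl(j(u_m)-\min j\bigr)=\frac\mu2\min_{\cO}\Gamma .}
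\]
\item[(ii)] If in addition $\cO=\{\us\}$ and \eqref{SO} holds, then
\[
\|u_m-\us\|_U^2=\Gamma(\us)\,m^{-1}+O(m^{-2}).
\]
\item[(iii)] If $\Omega=(0,\pi)$, $\cO=\{\us\}$ and \eqref{SO} holds, then the two-sided estimate \eqref{two} holds for $\uR=u_m$ and all large $m$, with constants independent of $m$.
\item[(iv)] For any $\Omega$ and all large $m$, $j_R$ has a minimizer over $L^2(0,T;\chi_\Omega\Hc)$. Any such minimizers $\hat u_m$ satisfy $j(\hat u_m)-\min j=O(m^{-2})$.
\end{itemize}
\end{thm}

In case (ii) with $\Gamma(\us)>0$, the control error is exactly of order $m^{-1/2}$, and so is $\|\Ps\us\|_U$. Estimate \eqref{CL} could then give at best $m^{-1/4}$, even with a bounded constant. The proof uses the following lemma, established in Appendix~\ref{SA}.

\begin{lem}\label{LB}
The Standing Hypothesis and the assumptions of Corollary~\ref{C2} hold for \eqref{Burgers}. The maps $h_m$ are Lipschitz on bounded sets, uniformly in $m$, both for the norm $\|\cdot\|_{1/2}$ and, acting on curves, for the norm of $W$. For each $\rho>0$ there are $m_0$ and $C$ such that, for $m\ge m_0$ and $\|v\|_U\le\rho$, the solution $z(v)$ exists on $[0,T]$ and
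\begin{equation}\label{unif}
\|y(v)\|_W+\|l(v)\|_W+\|p_v\|_W\le C,\qquad d(v)+r(v)\le\frac Cm,\qquad|\Phi(v)|\le\frac C{m^2}.
\end{equation}
For large $m$, $j_R$ attains its minimum on every closed subspace of $U$, and all these minimizers lie in a ball independent of $m$.
\end{lem}

\noindent{\bf Proof of Theorem~\ref{T5}.} Here $W\subset Z$. By Lemma~\ref{LB}, the constants $R$, $K_0$ and $K_1$ can therefore be chosen independently of $m$, for all the controls considered below.

\smallskip
{\bf Step 1.} For any $\us\in\cO$, \eqref{comp0} and \eqref{unif} give
\begin{equation}\label{up}
j(u_m)\le j(\Pc\us)+Cm^{-2}.
\end{equation}
Since $\Pc\us\to\us$, the sequence $(u_m)$ is minimizing. By Corollary~\ref{C2} it is relatively compact, and its limit points lie in $\cO$. If $\cO=\{\us\}$ and \eqref{SO} holds, then $u_m$ and $u_m+\Ps\us$ belong to $\cU$ for large $m$. Part (iii) now follows from Theorem~\ref{T2}. Part (iv) follows from Corollary~\ref{C1} and \eqref{unif}.

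\smallskip
{\bf Step 2.} From now on $0<x_1<x_2<\pi$. For $\phi\in H^1(0,\pi)$, integration by parts gives
\[
\langle\chi_\Omega\phi,e_n\rangle=\frac{\sqrt{2/\pi}}{n}\Bigl(\phi(x_1)\cos nx_1-\phi(x_2)\cos nx_2+\int_\Omega\phi'\cos nx\dd x\Bigr).
\]
Hence $\theta_m=\|\Ps\chi_\Omega A^{-1/2}\|\le Cm^{-1/2}$.

If $\phi\in H^2(0,\pi)$, the integral is $O(n^{-1})\|\phi\|_{H^2}$. The square of $\phi(x_1)\cos nx_1-\phi(x_2)\cos nx_2$ equals $\frac12(\phi(x_1)^2+\phi(x_2)^2)$ plus a linear combination of terms $\cos n\vartheta$, with $\vartheta\in\{2x_1,2x_2,x_2\pm x_1\}\subset(0,2\pi)$. For such $\vartheta$, summation by parts gives $\sum_{n>m}n^{-2}\cos n\vartheta=O(m^{-2})$. Therefore
\[
\|\Ps\chi_\Omega\phi\|^2=\frac{\phi(x_1)^2+\phi(x_2)^2}{\pi m}+O(m^{-2})\|\phi\|_{H^2}^2 .
\]
We apply this to $\phi=p_v(t)$ and integrate in time. By \eqref{unif}, uniformly for $v$ in bounded sets,
\begin{equation}\label{tail}
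\mu^{-2}\|\Ps\chi_\Omega p_v\|_U^2=\Gamma(v)\,m^{-1}+O(m^{-2}).
\end{equation}
For $v=\us\in\cO$, the left-hand side equals $\|\Ps\us\|_U^2$ by \eqref{FO}. Then \eqref{weak} gives $[\Ps\us]=O(1/m)$, and so $\eps_0+r(\us)=O(1/m)$. Part (ii) follows from \eqref{super}.

\smallskip
{\bf Step 3.} For each $\us\in\cO$, \eqref{up}, \eqref{expA} and \eqref{tail} give
\begin{equation}\label{upper}
j(u_m)-\min j\le\frac\mu2\|\Ps\us\|_U^2+O(m^{-2})=\frac{\mu\Gamma(\us)}{2m}+O(m^{-2}).
\end{equation}
For the lower bound let $w:=-\mu^{-1}\Ps\chi_\Omega p_{u_m}$. By \eqref{tail} and \eqref{weak}, $[w]=O(1/m)$. Since $w$ is orthogonal to $u_m$, we have $\Theta_{u_m}(u_m+w)=-\frac\mu2\|w\|_U^2$. Thus \eqref{expA} and \eqref{tail} give
\begin{equation}\label{lower}
j(u_m)-\min j\ge j(u_m)-j(u_m+w)=\frac{\mu\Gamma(u_m)}{2m}+O(m^{-2}).
\end{equation}
The map $u\mapsto g_u$ is continuous from $U$ to $X'$, by Lemma~\ref{Lhol} and Section~\ref{S2}. By \eqref{L1}, $u\mapsto p_u$ is continuous into $L^2(0,T;H_0^1)$, and so $\Gamma$ is continuous on $U$. By Step 1, $\liminf\Gamma(u_m)\ge\min_{\cO}\Gamma$. Part (i) now follows from \eqref{upper} and \eqref{lower}. \qed

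\appendix

\section{Uniform Bounds for the $h_m$-based Reduced Systems}\label{SA}

This appendix proves Lemma~\ref{LB}. Throughout, $\|v\|_U\le\rho$ and the constants are independent of $m$.

\smallskip
{\bf Step 1. The state and the costate.} The map $F(y)=-\gamma yy_x$ is a quadratic polynomial from $H_0^1$ to $L^2$. Local existence and uniqueness in $Z$ follow from \eqref{L1}, \eqref{L2} and the contraction principle. Multiplying \eqref{Burgers} by $y$ bounds $y$ in $L^2(0,T;H_0^1)$, since $\int_0^\pi y^2y_x\dd x=0$. Next we multiply by $-y_{xx}$ and use
\[
\gamma|\langle yy_x,y_{xx}\rangle|\le\tfrac\nu4\|y_{xx}\|^2+C\|y_x\|^4 .
\]
As $\|y_x\|^2$ is bounded in $L^1(0,T)$, Gronwall's inequality gives global existence and $\|y(v)\|_Z+\|y(v)\|_W\le C$.

By Section~\ref{S2} and \eqref{L1}, $p_v$ is bounded in $L^2(0,T;H_0^1)$. Hence $g_v=y(v)-Y+\gamma y(v)\partial_xp_v$ is bounded in $U$. This gives $\|p_v\|_W\le C$ and $r(v)\le\Lambda_{m+1}^{-1/2}\|g_v\|_U\le C/m$.

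\smallskip
{\bf Step 2. The PM function.} Write $h_m(\xi)=b_m(\xi,\xi)$, where $b_m(\xi,\xi')$ is obtained from \eqref{hm} by replacing $\xi_i\xi_k$ with $\xi_i\xi_k'$. We have
\[
\frac{i+k}{\lambda+2\nu ik}\le\frac1{\nu\min(i,k)},\qquad\Lambda_{i+k}\le4\Lambda_{\max(i,k)},\qquad\sum_i\frac{|\xi_i|}i\le C\|\xi\| .
\]
Split the sum into the parts $i\le k$ and $i>k$, and apply Young's inequality $\ell^1\ast\ell^2\subset\ell^2$ to each. This gives
\[
\|b_m(\xi,\xi')\|_s\le C\bigl(\|\xi\|\,\|\xi'\|_s+\|\xi\|_s\|\xi'\|\bigr),\qquad0\le s\le1 .
\]
By the product rule and the embedding $W\subset C([0,T];\cH)$, it follows that
\[
\|b_m(\xi,\xi')\|_{1/2}\le C\|\xi\|_{1/2}\|\xi'\|_{1/2},\qquad\|b_m(\zeta,\zeta')\|_W\le C\|\zeta\|_W\|\zeta'\|_W .
\]
These bounds give the two Lipschitz properties. They also give $\|D(v)\|_W\le C$, and so $d(v)\le C\Lambda_{m+1}^{-1/2}\le C/m$.

\smallskip
{\bf Step 3. The reduced trajectory.} Let $R_0$ bound $\|y(v)\|_Z$ for $\|v\|_U\le\rho$. Let $[0,T']\subset[0,T]$ be the largest interval on which $z=z(v)$ exists and satisfies $\|z\|_{1/2}\le R_0+1$. By Step 2, $l(v)$ is bounded in $\cH_{1/2}$ on this interval, uniformly in $m$. The proof of Lemma~\ref{Lstab} applies on $[0,T']$, with constants independent of $T'$, and gives
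\[
\|y(v)-l(v)\|_{L^2(0,T';\cH_{1/2})}\le Cd(v)\le C/m .
\]
Now $\Pc y(v)-z=S\Pc\bigl(F(y(v))-F(l(v))\bigr)$. By \eqref{L1}, $\|\Pc y(v)-z\|_{1/2}\le C/m$ on $[0,T']$. For large $m$ this is less than $1$, which forces $T'=T$. The same identity bounds $\|z\|_W$, and Step 2 then bounds $\|l(v)\|_W$. The bound on $\Phi$ follows from \eqref{Phi}. This proves \eqref{unif}.

\smallskip
{\bf Step 4. Existence of minimizers.} For large $m$ we have $j_R(0)\le j(0)+1$, while $j_R(v)\ge\frac\mu2\|v\|_U^2$ for all $v\in U$. The minimization can thus be restricted to the ball of radius $\rho=(2(j(0)+1)/\mu)^{1/2}$. Along a weakly convergent minimizing sequence in this ball, the curves $z$ are bounded in $H^1(0,T;\Hc)$, so a subsequence converges uniformly. Its limit solves \eqref{red} for the limiting control. By weak lower semicontinuity of the norm, this control is a minimizer. \qed

\end{document}
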